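# Integral Quadratic Constraints: Exact Rates Can Require Doubly Exponential Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a discrete-time linear system with $s$ states and inputs in total, subject to finitely many integral quadratic constraints (IQCs) that bound the input in terms of the state. Signals may have any dimension. Van Scoy and Lessard proposed a spectral radius, defined by a linear matrix inequality, as the exact worst-case rate under IQCs. We show that it is exact when its infimum is attained but not in general, and we determine the cost of closing the gap. Quadratic Lyapunov functions of $N$ consecutive samples approach the exact rate with error $O(N^{-1/\kappa})$, where $\kappa\le 2^{O(s^2)}$. We construct two-state systems with small integer data that force $\kappa\ge 2^{s^{2-o(1)}}$. After scaling, they have rate $0.999$, yet every such Lyapunov function needs memory $2^{2^{s^{2-o(1)}}}$. For data of bounded bit length, this is optimal up to the $o(1)$. We also show that approximating the exact rate within any constant factor is NP-hard.

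## 1 Introduction

For an autonomous system $x_{k+1}=Ax_k$, two facts make the convergence rate $\rho(A)$ easy to work with.

- Every larger rate is certified by a quadratic function of the current state, found from one linear matrix inequality (LMI).
- The rate itself is achieved by a trajectory built from an eigenvector.

Van Scoy and Lessard [1] carried this picture over to systems whose inputs obey IQCs. They defined a spectral radius $\rho$ through an LMI and proved that $\rho<1$ implies stability. For $\rho=1$ they built a non-convergent trajectory from a matrix-valued eigenvector, under a technical condition.

That condition is needed only to pass from matrix-valued to scalar signals. We allow signals of any dimension, which removes it, and ask how far the picture extends. The eigenvector description survives, but the small certificate does not.

**Main contributions.** We assume throughout that the IQCs bound the input in terms of the state.

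- The exact rate is the largest eigenvalue of a conic eigenvalue problem. It equals $\rho$ if the infimum defining $\rho$ is attained, but otherwise it can be zero while $\rho=1$ (see Theorem 1 and the example after it).
- Our main result is a family of stable systems for which a quadratic Lyapunov function, valid in every signal dimension, needs memory $2^{2^{s^{2-o(1)}}}$ (see Theorem 2). For data of bounded bit length, memory $2^{2^{O(s^2)}}$ always suffices (see Theorem 3).
- The exact rate is NP-hard to approximate, even with two states or with one input (see Theorem 4).

**Literature review.** Converse results for IQCs mostly concern input–output stability [2, 3, 4]. The associated LMI may have an indefinite solution, and [5, 6] give conditions under which a nonnegative storage function can be recovered. Weighted IQCs were used to bound rates in [7, 8]. Common ways to sharpen such bounds are to analyze several steps at once [9] and to let the Lyapunov function depend on past samples [10]. We know of no earlier bounds on the memory that this requires for general IQCs. Other negative results concern different sources of conservatism, such as the Zames–Falb multiplier class [11] or the complexity of Lyapunov functions for switched systems [12].

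Theorem 1 uses standard ideas: eigenvalues of convex processes [13], the factorization argument of [1, 14], and continuation as in [2]. Repeated squaring in semidefinite programs goes back to Khachiyan; see [15]. It produces exponents $2^{\Theta(s)}$ from matrices of order $s$, which is also the worst case in Sturm's error bound for a fixed LMI [16]. To reach $2^{s^{2-o(1)}}$, we pack almost $s^2$ squarings into one matrix product. The packing is that of Behrend [17] and Ruzsa and Szemerédi [18], familiar from fast matrix multiplication [19]. We make the squarings exact by using the dynamics to force a zero duality gap.

Linear programs with one parameter in the constraint matrix are known to be NP-hard [20, 21]. Our proof of Theorem 4 adapts an encoding of Matsui [22].

**Notation.** We write $\mathbb S^n$ for the real symmetric $n\times n$ matrices, $\langle X,Y\rangle=\operatorname{tr}(X^{\mathsf T}Y)$, and $\|\cdot\|$ for the Frobenius norm.

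## 2 Problem setup

Let $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$, $s=n+m$, and $M_1,\dots,M_p\in\mathbb S^s$. A *trajectory of width $q$* is a solution of

$$x_{k+1}=Ax_k+Bu_k,\qquad z_k=\begin{bmatrix}x_k\\u_k\end{bmatrix}\in\mathbb R^{s\times q}.$$

A *segment* is a finite trajectory. The setting of [1] is $q=1$. Width $q$ amounts to taking the Kronecker product of the data with $I_q$, as is usual for optimization algorithms [7].

Put $Q_k=z_kz_k^{\mathsf T}$, $E=[I\ \ 0]$, $G=[A\ \ B]$, and

$$\mathcal K=\{Q\succeq0:\ \langle M_i,Q\rangle\ge0\text{ for all }i\}.$$

A trajectory or segment is *admissible* if every $Q_k$ lies in $\mathcal K$, that is, if the IQCs hold pointwise.

**Definition (Proper system).** The system is *proper* if some nonnegative combination of the $M_i$ has a negative definite lower-right $m\times m$ block.

By separation, this holds exactly when $Q=0$ is the only element of $\mathcal K$ with $EQE^{\mathsf T}=0$. Compactness then gives a constant $H$ such that

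$$\operatorname{tr}(GQG^{\mathsf T})\le H\operatorname{tr}(EQE^{\mathsf T})\quad\text{for all }Q\in\mathcal K. \tag{1}$$

**Definition (Exact rate).** A trajectory satisfies the *$r$-weighted IQCs* if, for some $\beta\le0$,

$$\sum_{k=0}^{N-1}r^{-2k}\langle M_i,Q_k\rangle\ge\beta\quad\text{for all }N\text{ and }i. \tag{2}$$

The *exact rate* $r_\star$ is the supremum of those $r>0$ for which some trajectory, of some width, satisfies (2) and has $r^{-k}x_k\not\to0$. It is zero if there is no such $r$.

Define the operator $\mathcal L_\gamma$ and its adjoint by

$$\mathcal L_\gamma(P)=G^{\mathsf T}PG-\gamma E^{\mathsf T}PE,\qquad \mathcal L^*_\gamma(Q)=GQG^{\mathsf T}-\gamma EQE^{\mathsf T}.$$

The spectral radius $\rho$ of [1] is the infimum of those $r>0$ for which

$$\mathcal L_{r^2}(P)+\textstyle\sum_i\lambda_iM_i\preceq0,\qquad P\succ0,\qquad\lambda_i\ge0 \tag{3}$$

is feasible. We compare it with a much larger class of certificates.

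**Definition (Memory).** A *quadratic Lyapunov function with memory $N$ and rate $r$* is a function $V(z_0,\dots,z_{N-1})=\operatorname{tr}(\zeta^{\mathsf T}\Pi\zeta)$, where $\zeta$ stacks the arguments and $\Pi\in\mathbb S^{Ns}$ may be indefinite, such that

$$V(z_0,\dots,z_{N-1})\ge\|x_{N-1}\|^2,\qquad V(z_1,\dots,z_N)\le r^2V(z_0,\dots,z_{N-1}).$$

These inequalities must hold on all admissible segments of length $N$ and $N+1$, respectively, and of every width. We write $r_N$ for the infimum of such rates.

This class contains every quadratic function of $N$ samples whose two inequalities are proved by the S-procedure, since such proofs do not depend on $q$. It also covers $N$-step bounds. Suppose $P\succeq I$ and $\operatorname{tr}(x_N^{\mathsf T}Px_N)\le r^{2N}\operatorname{tr}(x_0^{\mathsf T}Px_0)$ on admissible segments. Then we may take

$$V=\sum_{k=0}^{N-1}r^{2(N-1-k)}\operatorname{tr}(x_k^{\mathsf T}Px_k). \tag{4}$$

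Multiplying $(A,B)$ by $\alpha>0$ multiplies $r_\star$ and each $r_N$ by $\alpha$, as the substitution $z_k\mapsto\alpha^kz_k$ shows.

## 3 Exact rates

Define the *spectrum*

$$\sigma=\{r>0:\ \mathcal L^*_{r^2}(Q)=0\text{ for some nonzero }Q\in\mathcal K\}.$$

For a proper system, $\sigma\cup\{0\}$ is compact by (1).

**Theorem 1 (Exact rate).** The following hold for every proper system.

**(a)** $r_\star=\max(\sigma\cup\{0\})$. For each $r\in\sigma$, some admissible trajectory of width $s$ has $\|x_k\|=r^k$.

**(b)** $r_\star\le r_N\le\rho$ for all $N\ge1$.

**(c)** $r_\star=\rho$ if the infimum defining $\rho$ is attained. The same holds if every $x\in\mathbb R^n$ extends to a vector $z=(x,u)$ with $zz^{\mathsf T}\in\mathcal K$.

**Example.** Take no inputs, one IQC, and

$$A=\begin{bmatrix}0&2\\2&0\end{bmatrix},\qquad M=\begin{bmatrix}1&0\\0&-4\end{bmatrix}.$$

For each $\delta>0$, the choice $P=\operatorname{diag}(1,\delta)$, $\lambda=1$ solves (3) with $r^2=1+4\delta$. Conversely, pairing (3) with $\operatorname{diag}(4,1)$ gives $4(1-r^2)P_{11}+(16-r^2)P_{22}\le0$, so $r>1$. Hence $\rho=1$.

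However, $AQA^{\mathsf T}=r^2Q$ with $0\ne Q\succeq0$ forces $r=2$ and $Q_{11}=Q_{22}$, so $\langle M,Q\rangle<0$. Thus $\sigma$ is empty and $r_\star=0$.

**Remark.** Lemmas 1 and 3 of [1] assert that $\rho=1$ yields an eigenvector. The example shows that they need a further hypothesis. Attainment, which appears in the discussion preceding Lemma 1 of [1], suffices. The two theorems of [1] are not affected.

**Proof of Theorem 1.** Call $(P,\lambda)$ *strict at $\gamma$* if $P\in\mathbb S^n$, $\lambda\ge0$, and $\mathcal L_\gamma(P)+\sum_i\lambda_iM_i\prec0$. If $\gamma>0$ and $\sqrt\gamma\notin\sigma$, then the compact convex set

$$\{(\mathcal L^*_\gamma(Q),\langle M_1,Q\rangle,\dots,\langle M_p,Q\rangle):\ Q\succeq0,\ \operatorname{tr}Q=1\}$$

misses the cone $\{0\}\times\mathbb R^p_+$. Separating the two gives a strict pair.

**(a)** Let $r\in\sigma$, with eigenvector $Q=ZZ^{\mathsf T}$ and $Z\in\mathbb R^{s\times s}$. The matrices $GZ$ and $rEZ$ have the same Gram matrix, so $GZ=rEZF$ for an orthogonal $F$ [1, Lemma 4]. Then $z_k=r^kZF^k$ is an admissible trajectory. Properness gives $EZ\neq0$, so we can normalize to $\|x_k\|=r^k$.

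Now let $r>\max(\sigma\cup\{0\})$, and let a trajectory satisfy (2). Call $\gamma\ge r^2$ *good* if $\sum_k\gamma^{-k}\|z_k\|^2<\infty$. Given a pair that is strict at $\gamma$, set

$$b_k=r^{2k-2}\sum_i\lambda_i\Big(\sum_{j<k}r^{-2j}\langle M_i,Q_j\rangle-\beta\Big)\ge0,\qquad V_k=\operatorname{tr}(x_k^{\mathsf T}Px_k)+b_k .$$

Then, for some $\varepsilon>0$,

$$V_{k+1}-\gamma V_k\le-\varepsilon\|z_k\|^2-(\gamma-r^2)b_k\le-\varepsilon\|z_k\|^2 .$$

If all $V_k\ge0$, summing shows that $\gamma$ is good. Conversely, suppose $\gamma$ is good. The sequence $\gamma^{-k}V_k$ is nonincreasing and is bounded below by $\gamma^{-k}\operatorname{tr}(x_k^{\mathsf T}Px_k)\to0$. So all $V_k\ge0$.

The sequence $V_k$ does not involve $\gamma$, and the pair remains strict near $\gamma$. Goodness is therefore locally constant on $[r^2,\infty)$. By properness and a Schur complement, every large $\gamma$ has a strict pair with $P\succ0$, and so is good. By connectedness $r^2$ is good, and $r^{-k}x_k\to0$.

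**(b)** For the first inequality, evaluate a Lyapunov function along the trajectories from (a). For the second, scale a solution of (3) so that $P\succeq I$ and take $V=\operatorname{tr}(x_{N-1}^{\mathsf T}Px_{N-1})$.

**(c)** Suppose the infimum is attained and $\rho\notin\sigma$. Add a small multiple of a strict pair to an optimal pair. The result is strict at $\rho^2$ and has $P\succ0$, so $\rho$ could be decreased. This is a contradiction.

In the second case, let $r>r_\star$ and take a strict pair at $r^2$. Every $x_0\ne0$ starts an admissible trajectory. Along it, $r^{-2k}x_k^{\mathsf T}Px_k$ is nonincreasing, drops strictly at the first step, and tends to zero. Hence $P\succ0$ and $\rho\le r$. ∎

## 4 Worst-case memory

In the example, admissible segments of length two vanish, so $r_1=r_\star$. One might hope that a little memory always closes the gap. Our main result shows otherwise. Both theorems of this section are proved in Appendix A.

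**Theorem 2 (Lower bound).** There is an absolute constant $c$ with the following property. For each $s\ge40$ there is a proper system with $n=2$, $m=s-2$, $A=0$, $B=[I\ \ 0]$, and $O(s^2)$ IQCs with integer entries in $[-4,4]$, such that $r_\star=1$ and

$$r_N^2\ge1+\tfrac1{64}N^{-1/\kappa}\quad\text{for all }N\ge1,$$

where $\kappa=2^L-1$ and $L\ge s^2e^{-c\sqrt{\log s}}$. If $B$ is multiplied by $0.999$, then $r_\star=0.999$ but $r_N>1$ for all $N\le2^\kappa$.

**Theorem 3 (Upper bound).** There is an absolute constant $c'$ such that every proper system satisfies the following, whatever the number of IQCs.

**(a)** $r_N^2\le r_\star^2+CN^{-1/\kappa}$ for all $N$, where $\kappa=2^{c's^2}$ and $C$ depends on the system.

**(b)** If the data are rational numbers of at most $\tau$ bits each and $r_\star<1$, then $r_N<1$ for all $N\ge2^{\tau\kappa}$.

Both bounds are achieved by (4) with $P=I$.

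Thus, for a fixed and sufficiently large $\tau$, the memory $N$ needed to certify every stable proper system satisfies

$$s^{2-o(1)}\le\log_2\log_2N\le O(s^2).$$

On this scale, optimizing over all quadratic functions is no better than bounding $\|x_N\|/\|x_0\|$.

### 4.1 The construction

**Lemma 1 (Packing).** For each $d\ge3$ there are an integer $L$ and zero–one matrices $W_j\in\mathbb R^{5d\times d}$ and $S_j\in\mathbb S^{5d}$, for $0\le j<L$, with these properties.

- $d\le L\le d^2$ and $L\ge d^2e^{-O(\sqrt{\log d})}$.
- Each matrix has exactly two ones, the supports within each family are disjoint, and each $S_j$ has zero diagonal.
- For all real $\xi_j$, the matrix $W=\sum_j\xi_jW_j$ satisfies $\langle S_j,WW^{\mathsf T}\rangle=2\xi_j^2$.

Let $d=\lfloor(s-4)/12\rfloor$. The system has two states, which are replaced at each step by the first two inputs. These inputs are followed by two groups of $6d$ inputs. Any remaining inputs are forced to zero by an IQC and ignored.

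For $Q\in\mathbb S^s$, denote the first four diagonal entries by $a,b,a^+,b^+$. Write the diagonal blocks of the two groups, partitioned as $5d+d$, as

$$Y=\begin{bmatrix}Z&W\\W^{\mathsf T}&J\end{bmatrix},\qquad\tilde Y=\begin{bmatrix}\Omega&-C\\-C^{\mathsf T}&T\end{bmatrix}.$$

Define linear functions of $Q$ by $\xi_0=a^+-a$, $\mu_L=0$, and

$$\xi_{j+1}=\tfrac12\langle S_j,Z\rangle,\qquad\mu_j=\langle C,W_j\rangle\qquad(0\le j<L).$$

The IQCs are the following homogeneous linear conditions on $Q$, where sums run over $0\le j<L$:

$$J=aI,\qquad W=\sum\xi_jW_j,\qquad\Omega=aI+\sum\mu_{j+1}S_j,\qquad b=\mu_0, \tag{5a}$$

$$\xi_L\ge0,\qquad\mu_j\ge0,\qquad2\sum\mu_j\le a,\qquad a^++b^+\le2a, \tag{5b}$$

$$\operatorname{tr}Z+\operatorname{tr}T+\xi_L\le2(b^+-b). \tag{5c}$$

Each scalar equality counts as two IQCs. This gives $O(s^2)$ matrices $M_i$. After doubling, their entries are integers in $[-4,4]$.

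### 4.2 Comments on the construction

The blocks $Y$ and $\tilde Y$ form a primal–dual pair. Under (5a) their inner product telescopes:

$$\langle Y,\tilde Y\rangle=a(\operatorname{tr}Z+\operatorname{tr}T)-2\xi_0\mu_0. \tag{6}$$

The product $\xi_0\mu_0$ is not linear in $Q$, so no IQC can set this duality gap to zero directly. The dynamics supply the product, because an eigenvector with $a=1$ has $b^+-b=\xi_0\mu_0$. Then (5c) closes the gap, makes all $L$ squarings exact, and forces $\xi_0^{2^L}=0$.

Growth by a factor $1+t$ per step is therefore excluded, but only by a margin of $t^{2^L}$. An extremely slow drift in $t$ absorbs that margin.

## 5 Computational hardness

Theorem 2 concerns one class of certificates. The next result, proved in Appendix B, applies to all algorithms.

**Theorem 4 (Hardness).** Fix an integer $c\ge2$. It is NP-hard to distinguish proper rational systems with $r_\star=1/c$ from those with $r_\star>c$. This holds for $n=2$, and also for $m=1$. In the instances with $n=2$, the rate is achieved by an admissible trajectory of width one.

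For $n=2$, the conclusion therefore holds in every signal dimension, and for soft, hard and pointwise IQCs alike.

## 6 Conclusion

For proper systems, the exact rate under IQCs is always described by an eigenvalue problem, but the LMI of [1] need not find it. Adding memory recovers the rate in the limit, and we determined the worst-case cost up to a factor $s^{o(1)}$ in the top exponent. Our hard instances have states with no admissible input, which Theorem 1(c) shows is unavoidable. We do not know whether the factor $e^{-c\sqrt{\log s}}$ in Theorem 2 can be removed.

## Appendix A — Proofs

**Proof of Lemma 1.** By Behrend's theorem [17], there is a nonempty set $\mathcal B\subseteq\{1,\dots,d\}$ of size at least $de^{-O(\sqrt{\log d})}$ in which $h+h'=2h''$ implies $h=h'=h''$. Let $j$ enumerate the $L=d|\mathcal B|$ pairs $(i,h)\in\{1,\dots,d\}\times\mathcal B$.

Place the ones of $W_j$ in column $i$, in rows $i+h$ and $2d+i+2h$. Place the ones of $S_j$ at position $(i+h,\,2d+i+2h)$ and its transpose. The supports are disjoint, and $\langle S_j,WW^{\mathsf T}\rangle$ is twice the inner product of these two rows of $W$.

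A column $i'$ contributes to this inner product only if $i'+h'=i+h$ and $i'+2h''=i+2h$ for some $h',h''\in\mathcal B$. Then $h+h'=2h''$, so $i'=i$. The contribution of that column is $\xi_j^2$. ∎

**Lemma 2.** The system (5) is proper and has $\sigma=\{1\}$.

**Proof.** Let $Q\in\mathcal K$ have $a=0$. Then (5a) and (5b) make $b$, $a^+$, $b^+$, $J$ and $\Omega$ vanish, and (5c) gives $Z=T=0$. So $Q=0$, and the system is proper.

Let $Q\in\mathcal K$ be nonzero with $\mathcal L^*_\gamma(Q)=0$, and scale it so that $a=1$. Then $\xi_0=\gamma-1$ and $b^+-b=\xi_0\mu_0$. By (6), condition (5c) reads $\langle Y,\tilde Y\rangle+\xi_L\le0$. Both terms are nonnegative, so both vanish. Now

$$Y=\begin{bmatrix}W\\I\end{bmatrix}\begin{bmatrix}W\\I\end{bmatrix}^{\mathsf T}+\begin{bmatrix}Z-WW^{\mathsf T}&0\\0&0\end{bmatrix}$$

is a sum of positive semidefinite matrices, so $\langle\Omega,Z-WW^{\mathsf T}\rangle=0$. Since $-I\preceq S_j\preceq I$, condition (5b) gives $\Omega\succeq\frac12I$. Hence $Z=WW^{\mathsf T}$, and Lemma 1 gives $\xi_{j+1}=\xi_j^2$. Therefore $(\gamma-1)^{2^L}=\xi_L=0$.

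Conversely, the diagonal matrix with $a=a^+=1$, $J=I$, $\Omega=I$ and all other entries zero is an eigenvector for $\gamma=1$. ∎

**Remark.** The rate is also one in the scalar setting of [1]. Hold the state and the first two inputs at $(1,0)$. Let the other inputs cycle through the $6d$ coordinate vectors belonging to $J$ and $\Omega$, each multiplied by $\sqrt{6d}$. The average of $Q_k$ over a period satisfies (5), so (2) holds with $r=1$.

Call $Q_0,\dots,Q_N\in\mathcal K$ a *chain* if $GQ_kG^{\mathsf T}=EQ_{k+1}E^{\mathsf T}$ for $k<N$ and the state–input block of each $Q_k$ is zero.

**Lemma 3.** Let $\gamma>0$. If a chain satisfies $Q_{k+1}-\gamma Q_k\in\mathcal K$ for all $k<N$ and $EQ_{N-1}E^{\mathsf T}\neq0$, then $r_N^2\ge\gamma$.

**Proof.** Every chain comes from an admissible segment. Indeed, choose $x_0,u_0,u_1,\dots$ with the prescribed Gram matrices and with disjoint sets of nonzero columns. Then $x_ku_k^{\mathsf T}=0$, and $z_kz_k^{\mathsf T}=Q_k$ by induction.

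Let $V$ have memory $N$ and rate $r$. On segments, $V$ is linear in the Gram matrix of $(x_0,u_0,\dots,u_{N-1})$. For the segments just built, and for their shifts, this Gram matrix is block diagonal. So $V$ is given there by one linear function $\ell(Q_0,\dots,Q_{N-1})$, which is nonnegative on chains.

The differences $Q_{k+1}-\gamma Q_k$ also form a chain. Hence

$$r^2\ell(Q_0,\dots,Q_{N-1})\ge\ell(Q_1,\dots,Q_N)\ge\gamma\,\ell(Q_0,\dots,Q_{N-1}).$$

Finally, $\ell(Q_0,\dots,Q_{N-1})\ge\|x_{N-1}\|^2>0$. ∎

**Proof of Theorem 2.** Lemma 2 and Theorem 1 give $r_\star=1$. We construct a chain to which Lemma 3 applies.

*Step 1: a curve of primal–dual solutions.* For $0\le t\le\frac16$, put $\xi_j(t)=t^{2^j}$, $\mu_L(t)=0$, and

$$\mu_j(t)=2\xi_j(t)\big(1+\mu_{j+1}(t)\big).$$

Define $W(t)$ and $\Omega(t)$ by (5a) with $a=1$. For fixed $\Omega$ of this form, Lemma 1 gives $\langle\Omega,WW^{\mathsf T}\rangle=2\sum(1+\mu_{j+1})\xi_j^2$ identically in $\xi$. Differentiating with respect to $\xi_j$ yields

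$$\langle\Omega(t)W(t),W_j\rangle=\mu_j(t). \tag{7}$$

The $\mu_j$ are polynomials with nonnegative coefficients. Backward induction gives $\mu_j\le3\xi_j\le\frac12$, so $\sum\mu_j\le3t/(1-t)$. On $[0,\frac18]$, with primes denoting derivatives, we therefore have

$$\sum\mu_j\le\tfrac37,\qquad\sum\mu_j'\le15,\qquad\mu_0'\ge2,\qquad\|W'\|\le2. \tag{8}$$

The second bound follows from convexity and $\sum\mu_j(\frac16)\le\frac35$. The last follows from $\sum\xi_j'\le(1-t)^{-2}$. In particular, $\frac12I\preceq\Omega\preceq\frac32I$.

*Step 2: the chain.* Let $D=2^L\ge8$, and set

$$\varepsilon=\tfrac1{16}N^{-1/(D-1)},\qquad\Delta=(2\varepsilon)^D,\qquad\delta=\frac{\Delta}{6d},\qquad t_k=\varepsilon+k\Delta .$$

Since $\Delta=2\varepsilon\,8^{1-D}/N$, we have $t_k\le2\varepsilon\le\frac18$ for $k\le N+1$. Also $6d\Delta\le24\varepsilon^2L\,8^{2-D}\le72\varepsilon^2\,8^{-6}$. Thus

$$\Delta\le10^{-6}\varepsilon,\qquad\Delta/\sqrt\delta\le\varepsilon/60,\qquad D(2\varepsilon)^{D-1}\le\varepsilon. \tag{9}$$

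For $0\le k\le N$, let $\hat Q_k=\operatorname{diag}(a,b,a^+,b^+,Y,\tilde Y)$ with

$$a=1,\qquad b=\mu_0(t_k),\qquad a^+=1+t_k,\qquad b^+=(1+t_k)\mu_0(t_{k+1}),$$

$$Y=\begin{bmatrix}WW^{\mathsf T}+\delta I&W\\W^{\mathsf T}&I\end{bmatrix},\qquad\tilde Y=\begin{bmatrix}\Omega&-\Omega W\\-W^{\mathsf T}\Omega&W^{\mathsf T}\Omega W+\delta I\end{bmatrix},$$

where $W$ and $\Omega$ are evaluated at $t_k$. Then $\hat Q_k\succeq0$. Conditions (5a) hold by Lemma 1 and (7), and conditions (5b) hold by (8).

A direct computation gives $\langle Y,\tilde Y\rangle=6d\delta=\Delta$. By (6) and (8), the slack in (5c) is

$$e_k=2(1+t_k)\big(\mu_0(t_{k+1})-\mu_0(t_k)\big)-\Delta-t_k^D\ \ge\ 2\Delta. \tag{10}$$

So $\hat Q_k\in\mathcal K$. With $\alpha_k=\prod_{i<k}(1+t_i)$, the matrices $Q_k=\alpha_k\hat Q_k$ form a chain.

*Step 3: slow variation.* Let $\theta=1-\varepsilon/2$. We claim that $\hat Q_{k+1}-\theta\hat Q_k\in\mathcal K$ for $k<N$. The equalities (5a) hold by linearity. We check the inequalities in turn.

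- The quantities $a,b,a^+,b^+,\xi_L,\mu_j$ are nonnegative and nondecreasing in $k$.
- By (8), the slacks $a-2\sum\mu_j$ and $2a-a^+-b^+$ are at least $\frac17$. Each falls by at most $30\Delta\le\varepsilon/14$ per step.
- The first term of (10) is nondecreasing in $k$, by convexity of $\mu_0$. So (9) gives $e_{k+1}\ge e_k-\varepsilon\Delta\ge\theta e_k$.
- At a vector $(f,g)$, the quadratic forms of $Y$ and $\tilde Y$ are
$$\|W^{\mathsf T}f+g\|^2+\delta\|f\|^2\quad\text{and}\quad\|\Omega^{1/2}(f-Wg)\|^2+\delta\|g\|^2.$$
One step changes $W$ by at most $2\Delta$. With $\Omega$ fixed, this changes the square root of either form by a relative amount of at most $3\Delta/\sqrt\delta\le\varepsilon/20$. Also $\Omega(t_{k+1})\succeq(1-30\Delta)\Omega(t_k)$. Each form therefore retains a fraction at least $(1-30\Delta)(1-\varepsilon/20)^2\ge\theta$ of its value.

This proves the claim.

*Step 4: conclusion.* Put $\gamma=(1+\varepsilon)\theta\ge1+\varepsilon/4$. Then

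$$Q_{k+1}-\gamma Q_k=\alpha_k\big[(t_k-\varepsilon)\hat Q_{k+1}+(1+\varepsilon)(\hat Q_{k+1}-\theta\hat Q_k)\big]\in\mathcal K.$$

Lemma 3 gives $r_N^2\ge1+\frac1{64}N^{-1/\kappa}$. For $N\le2^\kappa$ this is at least $\frac{129}{128}$, and $0.999^2\cdot\frac{129}{128}>1$. ∎

We turn to the upper bound. If $\mathcal K=\{0\}$, then $r_N=r_\star=0$, so assume otherwise. Define

$$\eta(\gamma_0)=\min\{\|\mathcal L_\gamma^*(Q)\|:\ \gamma\ge\gamma_0,\ Q\in\mathcal K,\ \operatorname{tr}Q=1\}.$$

The minimum exists by properness. The function $\eta$ is nondecreasing and 1-Lipschitz, and it is positive for $\gamma_0>r_\star^2$.

**Lemma 4.** Let $0<\gamma_0\le H$ and $0<\eta_0\le\eta(\gamma_0)$. Put $w=\lceil4H^2/\eta_0^2\rceil+1$ and $R=w^2\ln(H/\gamma_0)+2w$. Then every admissible segment satisfies

$$\|x_N\|^2\le\gamma_0^N(H/\gamma_0)^R\|x_0\|^2.$$

Consequently, (4) gives $r_N^2\le\gamma_0(H/\gamma_0)^{R/N}$.

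**Proof.** Let $a_k=\|x_k\|^2$. By (1), $a_{k+1}\le Ha_k$, so we may assume that all $a_k$ are positive. Fix $\gamma\in[\gamma_0,H]$, and put $b_k=\gamma^{-k}a_k$ and $K=H/\eta_0$. For $i<j$, the matrix $Q=\sum_{k=i}^{j-1}\gamma^{-k}Q_k$ lies in $\mathcal K$, and

$$\mathcal L^*_\gamma(Q)=\gamma\big(\gamma^{-j}x_jx_j^{\mathsf T}-\gamma^{-i}x_ix_i^{\mathsf T}\big).$$

The definition of $\eta$ then gives

$$\sum_{k=i}^{j-1}b_k\le K(b_i+b_j). \tag{11}$$

Let $w\le j\le N-w$. By (11), $b_j\le K(b_{j-i}+b_{j+i})$ for $1\le i<w$. Summing over $i$ and using (11) again gives $(w-1)b_j\le K^2(b_{j-w}+b_{j+w})$. Hence

$$4a_j\le\gamma^wa_{j-w}+\gamma^{-w}a_{j+w}\quad\text{for all }\gamma\in[\gamma_0,H]. \tag{12}$$

Consider the block ratios $g_i=a_{iw}/a_{(i-1)w}\le H^w$. If $g_i\ge\gamma_0^w$ and another full block follows, then (12) with $\gamma^w=g_i$ gives $g_{i+1}\ge3g_i$. So at most $w\ln(H/\gamma_0)$ full blocks follow the first block with $g_i\ge\gamma_0^w$.

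Thus all but at most $R$ steps lie in blocks with ratio below $\gamma_0^w$. Each remaining step has ratio at most $H$, which proves the bound. ∎

**Proof of Theorem 3.** We use quantifier elimination in the following form [23, Theorem 14.16]. Consider an existential formula with $v$ quantified variables, at most two free variables, and polynomials of bounded degree. It is equivalent to a quantifier-free formula whose polynomials have degree $2^{O(v)}$. If the input coefficients are $\tau$-bit integers, the output coefficients are integers of $\tau2^{O(v)}$ bits.

Write $Q=ZZ^{\mathsf T}$ with $Z\in\mathbb R^{s\times s}$. Then the set $\{(\gamma_0,e):e\ge\eta(\gamma_0)^2\}$ is defined by such a formula with $v=s^2+1$. Enlarge $H$ if necessary so that $H\ge r_\star^2+2$.

**(a)** Put $y=\gamma_0-r_\star^2\in(0,1]$ and $e=\eta(\gamma_0)^2>0$. The point $(\gamma_0,e)$ lies on the boundary of the set above. So $(y,e)$ is a zero of one of finitely many nonzero polynomials of degree at most $\kappa_0=2^{O(s^2)}$.

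After removing powers of $e$, such a polynomial has the form $f_0(y)+ef_1(y,e)$ with $f_0\ne0$. Hence $|f_0(y)|=O(e)$ whenever $e\le1$. It follows that $e\ge c_0y^{\kappa_0}$ for some $c_0>0$ and all small $y$. By monotonicity, this extends to all $y\le1$ after decreasing $c_0$.

In Lemma 4 we now have $w=O(y^{-\kappa_0})$ and $R\ln(H/\gamma_0)=O(y^{-2\kappa_0-1})$. Choosing $y=N^{-1/(2\kappa_0+2)}$ gives

$$r_N^2\le(r_\star^2+y)e^{O(y)}=r_\star^2+O(y).$$

**(b)** Consider the positive numbers $\eta(1)^2$ and

$$h_0=\min\{\operatorname{tr}(EQE^{\mathsf T}):\ Q\in\mathcal K,\ \operatorname{tr}Q=1\}.$$

Each is the endpoint of a half-line defined by a formula as above, with coefficients of $O(\tau s^2)$ bits after clearing denominators. So each is a root of a nonzero integer polynomial with coefficients of $\tau2^{O(s^2)}$ bits. By Cauchy's root bound, each is at least $2^{-\tau2^{O(s^2)}}$.

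Apply Lemma 4 with $H=(2+\|G\|^2)/h_0$, $\eta_0=\frac12\min\{1,\eta(1)\}$, and $\gamma_0=1-\eta_0$. The Lipschitz property ensures $\eta(\gamma_0)\ge\eta_0$. Then $r_N<1$ whenever $N>R\ln(2H)/\eta_0$. This threshold is polynomial in $H/\eta_0$, so it is at most $2^{\tau2^{O(s^2)}}$. ∎

## Appendix B — Reduction from 3-SAT

**Proof of Theorem 4.** Take a 3-CNF formula in the variables $w_1,\dots,w_{L-1}$, and add a flag $w_L$. Define a polytope in the variables $w_l,e_l,t_l,y_l\in[0,1]$, for $1\le l\le L$, by setting $t_0=y_0=0$ and

$$4t_l=3w_l+t_{l-1},\qquad16y_l=9w_l+6e_l+y_{l-1},\qquad e_l\ge w_l+t_{l-1}-1,\qquad w_l\le w_L.$$

Require also that the literals of each clause sum to at least $w_L$, where a negated variable is read as $1-w_l$.

Since $e_l\ge w_l(w_l+t_{l-1}-1)$, we have

$$16(y_l-t_l^2)\ge3w_l(1-w_l)+(y_{l-1}-t_{l-1}^2).$$

So $y_L=t_L^2$ forces every $w_l$ to be Boolean. Conversely, for Boolean $w_l$, the choice $e_l=w_lt_{l-1}$ gives $y_l=t_l^2$ for all $l$.

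It follows that the polytope meets the parabola $y_L=t_L^2$ at $t_L=0$. It meets the parabola at another value of $t_L$ if and only if the formula is satisfiable, and any such value is at least $\frac34$.

Let $\Gamma=2c^4$. We build two proper systems whose spectra consist of the numbers $\sqrt{1+\Gamma t_L}$ at these intersection points. Then $r_\star=1$ if the formula is unsatisfiable, and $r_\star>c^2$ otherwise. Dividing $(A,B)$ by $c$ completes the reduction.

*Two states.* Take $A=0$, $B=[I\ \ 0]$ and $m=4L+2$. Name the diagonal entries of $Q$ as $a,b,a^+,b^+$, followed by the $4L$ variables of the polytope. Impose the polytope constraints, homogenized by $a$, together with

$$b=t_L,\qquad a^+=a+\Gamma t_L,\qquad b^+=b+\Gamma y_L.$$

Here $a=0$ forces $Q=0$, so the system is proper. An eigenvector with $a=1$ has $r^2=1+\Gamma t_L$ and $r^2t_L=t_L+\Gamma y_L$. Hence $y_L=t_L^2$.

Conversely, given an intersection point, let $z$ be the vector of square roots of the corresponding diagonal entries. Then $zz^{\mathsf T}\in\mathcal K$ and $Gz=rEz$. So $z_k=r^kz$ is an admissible trajectory of width one.

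*One input.* Let $n=4L$, and take the delay line $G=[0\ \ I]$. Index $Q$ by $0,\dots,n$. Put $a=Q_{00}$, and represent the $j$th variable $v_j$ of the polytope by $nQ_{0j}$. Impose the homogenized polytope constraints and

$$Q_{11}=a+\Gamma t_L,\qquad Q_{22}=a+2\Gamma t_L+\Gamma^2y_L,\qquad Q_{nn}\le(1+\Gamma)Q_{n-1,n-1}.$$

The last constraint gives properness. An eigenvector has $Q_{jj}=r^{2j}a$, so we may take $a=1$. Again $r^2=1+\Gamma t_L$ and $y_L=t_L^2$.

Conversely, given an intersection point, set $Q_{ij}=r^{i+j}\phi_{|i-j|}$, where $\phi_0=1$ and $\phi_j=v_j/(nr^j)$. The Toeplitz matrix $(\phi_{|i-j|})$ is diagonally dominant, so $Q\succeq0$. This $Q$ satisfies all the constraints and $\mathcal L^*_{r^2}(Q)=0$. ∎
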